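# Parallel Exact Structural Graph Clustering in $n^{2+o(1)}$ Work for Typical Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

SCAN clusters a graph by comparing the neighborhood similarity of each edge with a threshold $\varepsilon$. The known general work bounds for exact SCAN are those of counting the triangles on every edge. Sketching is faster, but its output need not be the SCAN clustering for any threshold.

We show that on every graph, most thresholds admit a much faster exact algorithm. For a uniformly random $\varepsilon\in[0,1]$, our algorithms return the exact clustering with high probability in $O(\log^2 n)$ span and in $n^{2+o(1)}$ or $O(m^{1.17})$ expected work. The first bound is almost linear in the size of a dense graph. These exponents use the 2026 bounds on rectangular matrix multiplication, and they become $2.043$ and $1.19$ with the 2024 bounds. Without fast matrix multiplication, we obtain $\tilde O(m\sqrt\alpha)$ expected work on graphs of arboricity $\alpha$, in place of $O(m\alpha)$. The results cover Jaccard similarity and cosine similarity with $O(\log n)$-bit weights.

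We also show that at any one fixed rational threshold in $(0,1)$, exact SCAN with cosine similarity is as hard as triangle detection. Removing the restriction to typical thresholds would therefore require faster triangle detection.

## 1 Introduction

Graph clustering looks for groups of vertices that are closely tied to each other. The SCAN algorithm of Xu et al. [27] measures the tie between adjacent vertices by the overlap of their neighborhoods. It keeps the edges whose similarity reaches a threshold $\varepsilon$, uses a second parameter $\mu$ to select the vertices with many such edges, and grows clusters from those vertices.

The expensive step is computing similarities, which amounts to counting the triangles on each edge. Tseng, Dhulipala, and Shun [22] give parallel algorithms for two ways of handling this step. The first computes all similarities exactly, in $O(\alpha m)$ work by intersecting neighborhoods or in $n^{\omega+o(1)}$ work by matrix multiplication. Here $\alpha$ is the arboricity and $\omega$ is the matrix multiplication exponent. The second uses sketches of length $O(\delta^{-2}\log n)$ and may misclassify edges whose similarity is within $\delta$ of $\varepsilon$. One misclassified edge can merge two large clusters. A user must therefore either pay for triangle counting or accept an output that may not be a SCAN clustering.

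This paper shows that, for most thresholds, exactness costs far less than the known bounds for triangle counting. We make no assumption about the structure of the graph. Our algorithms are correct with high probability for every $\varepsilon$, and only their running time depends on $\varepsilon$ being typical. Table 1 lists the bounds.

| Description | Previous work bound, any $\varepsilon$ | Our expected work, uniform $\varepsilon$ |
|---|---|---|
| In terms of $n$ | $n^{\omega+o(1)}\le n^{2.25+o(1)}$ [22] | $n^{2+o(1)}$ |
| In terms of $m$ | $m^{2\omega/(\omega+1)+o(1)}=O(m^{1.385})$ [3] | $O(m^{1.17})$ |
| No fast matrix multiplication | $O(m\alpha)\le O(m^{3/2})$ [7, 22] | $\tilde O(m\sqrt\alpha)\le\tilde O(m^{5/4})$ |

**Table 1:** Work to compute one exact clustering. Both columns use the matrix multiplication bounds of [16, 23]. The previous bound in terms of $m$ would be $m^{4/3+o(1)}$ even if $\omega$ were $2$.

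Our algorithm halves the sketching error $\delta$ in each round. Refining only the edges near the threshold does not suffice for the first two bounds. In a dense graph at $\delta=n^{-1/2}$, about $n^{3/2}$ edges may be undecided, and they may touch every vertex. Computing their similarities takes $n^{5/2}$ work one at a time, or else a full matrix product.

We prove that the clustering depends only on the undecided edges at a small set of *active* vertices. The algorithm can find this set, and for a typical threshold it has $\tilde O(\delta n)$ members. A round then reduces to multiplying a roughly $\delta n\times\delta^{-2}$ matrix by a $\delta^{-2}\times n$ matrix. By the time the sketches are as long as the rows of the adjacency matrix, only $\tilde O(\sqrt n)$ rows remain, and we can process those exactly.

Our contributions are the following.

1. We give a parallel refinement algorithm for exact SCAN. Its work is governed by the sensitivity of the clustering to $\varepsilon$, which we prove averages $O(\log^2 n)$ on every graph (Section 4).
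2. We derive the bounds of Table 1. They also hold with high probability for all but a $1/\log n$ fraction of the thresholds. At a factor of $1/\rho$ in expected work, they give the exact clustering at a threshold within $\rho$ of any requested one (Theorem 5.4).
3. We extend the bound in terms of $n$ to high-dimensional DBSCAN at a random radius (Corollary 5.5).
4. We give reductions that explain the need for typical thresholds and the factor $\sqrt\alpha$ (Section 6).

## 2 Preliminaries

### 2.1 Graphs and graph notation

Let $G=(V,E)$ be a simple undirected graph with $n\ge4$ vertices and $m$ edges. We assume that it has no isolated vertices, so $n\le 2m$. We write $\overline N(v)$ for the closed neighborhood of $v$, and $\operatorname{vol}(A)=\sum_{v\in A}\deg(v)$. For an edge $e=\{u,v\}$, let $d_e=\min\{\deg(u),\deg(v)\}$. Chiba and Nishizeki [10] show that $\sum_e d_e\le2\alpha m$ and $\alpha=O(\sqrt m)$.

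Logarithms are base 2, and $\tilde O$ hides factors polylogarithmic in $n$. A bound of $N^{a+o(1)}$ means that $O(N^{a+\gamma})$ is achievable for every constant $\gamma>0$. *With high probability* (w.h.p.) means with probability at least $1-n^{-c}$ for any desired constant $c$.

### 2.2 Similarity measures and sketches

Each vertex $v$ has a nonzero vector $\mathbf w_v\in\mathbb Z^V$ supported on $\overline N(v)$. In an unweighted graph, this is the indicator vector of $\overline N(v)$. In a weighted graph, it holds the edge weights and a self-weight, all scaled to $O(\log n)$-bit integers. The similarity $\sigma(u,v)$ is either the cosine similarity or, for unweighted graphs, the Jaccard similarity:
$$\frac{\langle \mathbf w_u,\mathbf w_v\rangle}{\|\mathbf w_u\|\,\|\mathbf w_v\|}\qquad\text{or}\qquad\frac{|\overline N(u)\cap\overline N(v)|}{|\overline N(u)\cup\overline N(v)|}.$$
Once the norms are known, both are determined by $\langle \mathbf w_u,\mathbf w_v\rangle$.

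We estimate inner products with CountSketch [2, 8]. Draw independent, uniformly random functions $h:V\to\{1,\dots,k\}$ and $\xi:V\to\{\pm1\}$. The sketch of $\mathbf p\in\mathbb Z^V$ is the vector $S\mathbf p\in\mathbb Z^k$ with $(S\mathbf p)_i=\sum_{z:h(z)=i}\xi(z)p_z$. The following guarantee is standard.

**Lemma 2.1.** *Let $k=128/\delta^2$, and draw $O(\log n)$ independent sketch maps $S$. W.h.p., for every edge $\{u,v\}$, the median of the values $\langle S\mathbf w_u,S\mathbf w_v\rangle$ gives an estimate of $\sigma(u,v)$ with error at most $\delta/2$.*

*Proof.* The variable $\langle S\mathbf p,S\mathbf q\rangle$ has mean $\langle\mathbf p,\mathbf q\rangle$ and variance
$$\frac1k\sum_{z\ne z'}\left(p_z^2q_{z'}^2+p_zq_zp_{z'}q_{z'}\right)\le\frac{2\|\mathbf p\|^2\|\mathbf q\|^2}{k}.$$
By Chebyshev's inequality, its error exceeds $(\delta/4)\|\mathbf p\|\|\mathbf q\|$ with probability at most $1/4$. By a Chernoff bound and a union bound, the median is within this error for all edges w.h.p. This proves the claim for cosine similarity.

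For sets of sizes $a$ and $b$ with intersection size $I$, the Jaccard similarity is $I/(a+b-I)$. Its derivative on $[0,\min\{a,b\}]$ is at most $2/\sqrt{ab}$. Clipping the estimate of $I$ to this interval therefore gives error at most $\delta/2$. ∎

### 2.3 Parallelism

We use the work-span model with arbitrary forking, concurrent reads and writes, and $O(\log n)$-bit words. Sums, filters, sorting [11], and connected components [19] take near-linear work and $O(\log n)$ span.

By sorting, we can build all sketches in Lemma 2.1 as sparse lists in $\tilde O(m)$ work. We compute the inner product of two sorted lists by searching for each entry of the shorter list in the longer one. An estimate of $\sigma(e)$ thus takes $\tilde O(\delta^{-2})$ work, and the exact value takes $\tilde O(d_e)$ work. All of these steps have $O(\log n)$ span.

*Matrix multiplication.* Let $\omega(a,b,c)$ be the exponent of multiplying an $N^a\times N^b$ matrix by an $N^b\times N^c$ matrix in characteristic zero. This function is symmetric, monotone, convex, and homogeneous of degree one. It lies between $a+b$ and $a+b+c$, and raising one argument by $t$ raises it by at most $t$ [6, 15].

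Recursive bilinear algorithms multiply such matrices with $O(\log N)$-bit integer entries in $N^{\omega(a,b,c)+o(1)}$ work and $O(\log N)$ span. This bound is uniform over $(a,b,c)\in[0,1]^3$, since we can round the arguments up to a finite grid.

We use the following result of Uznański [23], which extends OpenAI's bound $\omega\le9/4$ [16]. Amanov, van den Berg, and Zuiddam [4] also prove it.

**Fact 2.2.** *Let $a\ge b\ge c>0$. If $c\le ab/(a+b)$, then $\omega(a,b,c)=a+b$. Otherwise, $\omega(a,b,c)\le(ab+bc+ca)^2/(4abc)$. In particular, for $0\le y\le1/2$,*
$$\omega(1,\tfrac12+y,1)\le2+\frac{y^2}{1/2+y}\le2+2y^2 .$$

Since these results are recent preprints, we also state what follows from the earlier bounds $\omega(1,0.5,1)<2.043$ and $\omega(1,0.9,1)<2.295$ [25].

## 3 Review of SCAN

### 3.1 SCAN definitions

Fix an integer $\mu\ge2$. We state the definitions for an arbitrary set $F\subseteq E$ of edges regarded as similar.

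- The set $\operatorname{core}(F)$ of *cores* contains the vertices incident on at least $\mu-1$ edges of $F$. (SCAN counts a vertex as similar to itself.)
- The set $\operatorname{cov}(F)$ of *covered* vertices contains the cores and the vertices joined to a core by an edge of $F$.
- The *part* $P_F(v)$ is the connected component of $v$ in the graph on $V$ formed by the edges of $F$ between cores. The part of a non-core is a singleton.

We call these three items the *structure* of $F$. Adding edges to $F$ can only enlarge $\operatorname{core}(F)$, $\operatorname{cov}(F)$, and each $P_F(v)$.

For real $t$, let $E_t=\{e\in E:\sigma(e)\ge t\}$. An *exact SCAN clustering* for $(\mu,\varepsilon)$ has one cluster for each part of $E_\varepsilon$ that consists of cores. Each covered non-core, called a *border* vertex, joins the cluster of a core to which it has an edge in $E_\varepsilon$. As in [22, 27], any such core may be chosen. The remaining vertices are unclustered, and one pass over the edges separates them into hubs and outliers [22].

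### 3.2 Typical thresholds

For $\phi\ge1$, call a distribution on $[0,1]$ *$\phi$-smooth* if it gives probability at most $\phi|I|$ to every interval $I$ of length at least $1/m$. The uniform distribution on an interval of length $\rho$ is $(1/\rho)$-smooth.

Our algorithms use $\varepsilon$ only in comparisons, which we count as single operations. Real numbers are not essential, since the uniform distribution on a grid in $[0,1]$ with spacing $1/m$ is $O(1)$-smooth.

## 4 Parallel algorithm

The algorithm maintains edge sets $L\subseteq E_\varepsilon\subseteq U$, and we call the edges of $U\setminus L$ *undecided*. Many edges may remain undecided at the end. This section uses no property of $\sigma$ other than that it assigns a real number to each edge.

### 4.1 Active vertices

We will need to bound three measures of a vertex set at once, so we combine them. Let $s(v)=\sum_{e\ni v}\lceil\sqrt{d_e}\rceil$, and define the *mass* of $v$ as
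$$\nu(v)=\frac13\left(\frac1n+\frac{\deg(v)}{2m}+\frac{s(v)}{s(V)}\right).$$
We extend $s$ and $\nu$ to sets by summation. Then $\nu(V)=1$ and $\nu(v)\ge1/(3n)$.

For $L\subseteq U$, a vertex $v$ is *active* if at least one of the following holds:

1. $v\in\operatorname{core}(U)\setminus\operatorname{core}(L)$;
2. $v\in\operatorname{cov}(U)\setminus\operatorname{cov}(L)$;
3. $\nu(P_L(v))\le\nu(P_U(v))/2$.

Let $A(L,U)$ be the set of active vertices. The primitives in Section 2.3 compute it in $\tilde O(m)$ work and $O(\log n)$ span. The next lemma shows that undecided edges between inactive vertices do not affect the structure.

**Lemma 4.1.** *Suppose that $L\subseteq F\subseteq U$ and $L\subseteq F'\subseteq U$, and that $F$ and $F'$ agree on all edges incident on $A(L,U)$. Then $F$ and $F'$ have the same structure.*

*Proof.* An active vertex has the same incident edges in $F$ and $F'$. An inactive vertex is either in $\operatorname{core}(L)$ or outside $\operatorname{core}(U)$. Hence $\operatorname{core}(F)=\operatorname{core}(F')$.

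Since the cores agree, an active vertex is covered under $F$ exactly when it is covered under $F'$. An inactive vertex is either in $\operatorname{cov}(L)$ or outside $\operatorname{cov}(U)$. Hence $\operatorname{cov}(F)=\operatorname{cov}(F')$.

Now let $\{u,v\}\in F$ join two cores. We claim that $P_{F'}(u)=P_{F'}(v)$. If an endpoint is active, then the edge is in $F'$ and the claim follows. Otherwise, note that $P_U(u)=P_U(v)$ because $F\subseteq U$. Condition 3 fails for both endpoints, so $P_L(u)$ and $P_L(v)$ each hold more than half the mass of this common part. They therefore intersect and are equal, and the claim follows from $L\subseteq F'$.

Thus every part of $F$ lies in a part of $F'$. By symmetry, the parts are equal. ∎

### 4.2 Refining the clustering

Algorithm 1 calls a subroutine $\mathrm{Similarities}(Q,A,\delta)$, where every edge of $Q$ has an endpoint in $A$. For each $e\in Q$, the subroutine returns either the exact value $\sigma(e)$ or an estimate $\hat\sigma(e)$. When $\delta\le1/m$, it returns only exact values. Section 5 gives three implementations.

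Call a run *accurate* if every estimate has error at most $\delta/2$. Our estimates all come from Lemma 2.1, so a run is accurate w.h.p.

**Algorithm 1.** $\mathrm{Cluster}(G,\mu,\varepsilon)$

```
 1  L ← ∅;  U ← E;  J ← ⌈log m⌉
 2  for j = 1, ..., J:
 3      δ ← 2^(−j);  A ← A(L, U)
 4      Q ← edges of U \ L incident on A
 5      call Similarities(Q, A, δ)
 6      for e in Q in parallel:
 7          if σ(e) was returned exactly:
 8              add e to L if σ(e) ≥ ε, and otherwise remove e from U
 9          else if the estimate is ≥ ε + δ/2:  add e to L
10          else if the estimate is < ε − δ/2:  remove e from U
11  return the clustering defined by L
```

On line 11, the clusters are the parts of $L$ that consist of cores, and border vertices are attached along edges of $L$.

**Lemma 4.2.** *An accurate run maintains $L\subseteq E_\varepsilon\subseteq U$ and returns an exact SCAN clustering.*

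*Proof.* Accuracy makes each decision on lines 8–10 correct, which gives the invariant. In the last round $\delta\le1/m$, so all returned values are exact. The final set $L$ therefore agrees with $E_\varepsilon$ on all edges incident on that round's active set. Lemma 4.1, applied to the pair $(L,U)$ from the start of the round, shows that the final $L$ has the structure of $E_\varepsilon$. The border assignments are valid because $L\subseteq E_\varepsilon$. ∎

### 4.3 Bounding the active set

Define the potential
$$\Phi(F)=\nu(\operatorname{core}(F))+\nu(\operatorname{cov}(F))+\sum_{v\in V}\nu(v)\log\nu(P_F(v)).$$
It depends only on the structure of $F$, does not decrease when edges are added, and lies in $[-\log(3n),\,2]$. Its last term comes from the usual analysis of union by size.

**Lemma 4.3.** *In an accurate run, let $(L',U')$ be the state after the round with error parameter $\delta$. Then*
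$$\nu(A(L',U'))\le\Phi(E_{\varepsilon-\delta})-\Phi(E_{\varepsilon+\delta}).$$

*Proof.* Each vertex contributes a nonnegative amount to each of the three terms of $\Phi(U')-\Phi(L')$. A vertex $v$ that satisfies condition $i$ of Section 4.1 contributes at least $\nu(v)$ to the $i$-th term. Hence
$$\nu(A(L',U'))\le\Phi(U')-\Phi(L').$$

The sets $L'$ and $U'$ may be far from $E_\varepsilon$, since the algorithm stops refining edges between inactive vertices. We use Lemma 4.1 to show that those edges do not affect the potential. Let $(L,U)$ be the state before the round, and let $e$ be incident on $A=A(L,U)$. We make two observations.

- If $\sigma(e)\ge\varepsilon+\delta$, then $e\in L'$. Either $e$ was already in $L$, or line 8 or 9 added it.
- If $\sigma(e)<\varepsilon-\delta$, then $e\notin U'$. Either $e$ was already outside $U$, or line 8 or 10 removed it.

On the edges incident on $A$, therefore, $L'$ agrees with $L'\cup E_{\varepsilon+\delta}$, and $U'$ agrees with $U'\cap E_{\varepsilon-\delta}$. All four sets lie between $L$ and $U$. Lemma 4.1 and monotonicity give
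$$\Phi(L')=\Phi(L'\cup E_{\varepsilon+\delta})\ge\Phi(E_{\varepsilon+\delta}),\qquad \Phi(U')=\Phi(U'\cap E_{\varepsilon-\delta})\le\Phi(E_{\varepsilon-\delta}).$$
Combining the three inequalities proves the lemma. ∎

Define the *sensitivity* of the threshold $\varepsilon$ as
$$\lambda=\lambda(\varepsilon)=1+\sum_{j=1}^{J}2^j\left(\Phi(E_{\varepsilon-2^{-j}})-\Phi(E_{\varepsilon+2^{-j}})\right).$$
It measures how quickly the true clustering changes near $\varepsilon$. It does not depend on the algorithm's random choices, and the algorithm does not need to know it.

**Theorem 4.4.** *In every round of an accurate run, the active set $A$ on line 3 satisfies*
$$|A|\le6\lambda\delta n,\qquad\operatorname{vol}(A)\le12\lambda\delta m,\qquad s(A)\le6\lambda\delta\, s(V).$$
*For every graph and every $\mu$, if $\varepsilon$ is drawn from a $\phi$-smooth distribution, then $\mathbb E[\lambda(\varepsilon)]=O(\phi\log^2n)$.*

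*Proof.* In the first round, $\nu(A)\le1\le2\lambda\delta$. In a later round, the preceding error parameter was $2\delta$, so Lemma 4.3 gives $\nu(A)\le2\lambda\delta$. The three bounds now follow from the definition of $\nu$.

For the second claim, monotonicity lets us write $\Phi(E_t)=\Phi(\emptyset)+\sum_{r\ge t}\Delta_r$. Here $r$ ranges over the distinct similarity values, $\Delta_r\ge0$, and $\sum_r\Delta_r\le4+\log n$. For $\delta=2^{-j}$ with $j\le J$, we have $2\delta\ge1/m$, and so
$$\mathbb E\left[\Phi(E_{\varepsilon-\delta})-\Phi(E_{\varepsilon+\delta})\right]=\sum_r\Delta_r\Pr[r-\delta<\varepsilon\le r+\delta]\le2\delta\phi\,(4+\log n).$$
Summing over $j$ gives $\mathbb E[\lambda]\le1+2\phi J(4+\log n)$. ∎

## 5 Computing similarities at active vertices

We now implement $\mathrm{Similarities}$. Each implementation has $O(\log n)$ span, so Algorithm 1 has $O(\log^2n)$ span. Building sparse sketches and running the rest of Algorithm 1 take $\tilde O(m)$ work in total. The analyses below assume an accurate run.

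### 5.1 Without fast matrix multiplication

For each $e\in Q$, we compute $\sigma(e)$ exactly if $d_e\le\delta^{-2}$, and we estimate it otherwise. All values are exact when $\delta\le1/m$. Up to logarithmic factors, a round costs
$$\sum_{e\in Q}\min\{d_e,\delta^{-2}\}\le\frac1\delta\sum_{e\in Q}\sqrt{d_e}\le\frac{s(A)}\delta\le6\lambda\, s(V).$$
By the Cauchy–Schwarz inequality, $s(V)\le4\sum_e\sqrt{d_e}\le4\sqrt{m\cdot2\alpha m}$. This proves the following theorem.

**Theorem 5.1.** *For every $\varepsilon$, an exact SCAN clustering can be computed w.h.p. in $\tilde O(\lambda m\sqrt\alpha)$ work and $O(\log^2n)$ span, without fast matrix multiplication.*

### 5.2 Dense graphs

If $\delta>n^{-1/2}$, then for each sketch map we multiply the $|A|\times k$ matrix of the sketches of $A$ by the $k\times n$ matrix of all sketches. This gives estimates for all edges of $Q$.

If $\delta\le n^{-1/2}$, we form the same product with the vectors $\mathbf w_v$ in place of their sketches, which gives exact values. This case includes $\delta\le1/m$, because $m\ge n/2\ge\sqrt n$.

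Let $x=\min\{1/2,\log_n(1/\delta)\}$ and $y=\min\{1/2,\log_n\lambda\}$. In both cases the inner dimension is $O(n^{2x})$, and Theorem 4.4 gives $|A|=O(n^{\min\{1,\,1+y-x\}})$. The exponent of the product is at most
$$g(x)=\omega\left(\min\{1,\,1+y-x\},\;2x,\;1\right).$$
The function $g$ is nondecreasing on $[0,y]$ and convex on $[y,1/2]$. Its maximum is therefore either $g(y)=\omega(1,2y,1)$ or $g(1/2)=\omega(1,1/2+y,1)$. Since $2y\le1/2+y$, the second value is an upper bound on both.

**Theorem 5.2.** *For every $\varepsilon$, with $y=\min\{1/2,\log_n\lambda\}$, an exact SCAN clustering can be computed w.h.p. in $O(\log^2n)$ span and*
$$n^{\omega(1,\,1/2+y,\,1)+o(1)}\le\lambda\, n^{\omega(1,\,1/2,\,1)+o(1)}$$
*work. By Fact 2.2, the work is at most $n^{2+2y^2+o(1)}\le\lambda n^{2+o(1)}$.*

### 5.3 Sparse graphs

Fix a constant $\tau\in(0,1/4)$. For each power of two $d$, we handle the class of edges $e\in Q$ with $d\le d_e<2d$, running the $O(\log n)$ classes in parallel. Both endpoints of such an edge lie in $V_d=\{v:\deg(v)\ge d\}$. By Theorem 4.4,
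$$|Q|\le12\lambda\delta m,\qquad|A\cap V_d|\le12\lambda\delta m/d,\qquad|V_d|\le2m/d .$$
Write $\min\{d,\sqrt m\}=m^x$ and $\delta=m^{-z}$. We use the first of the following cases that applies.

*Case 1: $x-z\le\tau$.* Compute each similarity exactly, at cost $\tilde O(d_e)$. If $d\le\sqrt m$, the sum of $d_e$ over the class is $O(\lambda\delta md)$. If $d>\sqrt m$, there are $O(\lambda\delta\sqrt m)$ vertices in $A\cap V_d$, and the sum of $d_e$ over the edges at any one vertex is at most $\sum_v\deg(v)=2m$. Either way, the work is $\tilde O(\lambda m^{1+x-z})\le\tilde O(\lambda m^{1+\tau})$. Every class falls in this case when $\delta\le1/m$.

*Case 2: $z\le\tau$.* Estimate each similarity separately. The work is $\tilde O(\lambda\delta m\cdot\delta^{-2})\le\tilde O(\lambda m^{1+\tau})$.

*Case 3: otherwise.* Multiply the sketches of $A\cap V_d$ by the sketches of $V_d$. The three dimensions are $O(\lambda m^{1-x-z})$, $O(m^{2z})$, and $O(m^{1-x})$. Splitting the rows into $O(\lambda)$ blocks gives work
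$$\lambda\, m^{\omega(1-x-z,\;2z,\;1-x)+o(1)}.$$

In Case 3 we have $z>\tau$, $x-z>\tau$, and $x\le1/2$. Thus $(x,z)$ lies in the triangle with corners $(2\tau,\tau)$, $(1/2,\tau)$, and $(1/2,1/2-\tau)$. The exponent is convex in $(x,z)$, so it is maximized at a corner. At $(1/2,\tau)$, the three arguments sum to $1+\tau$. The total work is therefore $\lambda m^{1+\tau+o(1)}$, provided that the other two corners satisfy
$$\omega(1-3\tau,\,2\tau,\,1-2\tau)\le1+\tau\qquad\text{and}\qquad\omega(\tau,\,1-2\tau,\,\tfrac12)\le1+\tau .$$

For $\tau=0.169$, Fact 2.2 verifies both conditions:
$$\omega(0.662,0.493,0.338)<1.165,\qquad\omega(0.662,0.5,0.169)=1.162 .$$
For $\tau=0.189$, the bounds of [25] suffice:
$$\omega(0.433,0.378,0.622)\le0.189+0.433\,\omega(1,0.9,1)<1.183,$$
$$\omega(0.189,0.622,0.5)\le0.122+0.5\,\omega(1,0.5,1)<1.144 .$$

**Theorem 5.3.** *For every $\varepsilon$, an exact SCAN clustering can be computed w.h.p. in $\lambda m^{1.169+o(1)}$ work and $O(\log^2n)$ span. Using [25] in place of Fact 2.2, the work is $\lambda m^{1.189+o(1)}$.*

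### 5.4 Bounds for typical thresholds

Combining these theorems with the bound on $\mathbb E[\lambda]$ gives our main result.

**Theorem 5.4.** *Consider cosine similarity on graphs with $O(\log n)$-bit weights, or Jaccard similarity on unweighted graphs. Let $T$ be any one of*
$$n^{2+o(1)},\qquad O(m^{1.17}),\qquad\tilde O(m\sqrt\alpha).$$
*There is an algorithm with $O(\log^2n)$ span that, for every $G$, $\mu$, and $\varepsilon$, returns an exact SCAN clustering w.h.p. For every $G$ and $\mu$, it has the following guarantees.*

1. *If $\varepsilon$ is drawn from a $\phi$-smooth distribution, the expected work is at most $\phi T$.*
2. *For each $\eta\in(0,1)$, there is a set of thresholds of measure at most $\eta$ such that, for every $\varepsilon\in[0,1]$ outside it, the work is at most $T/\eta$ w.h.p.*
3. *Given any $\varepsilon_0\in[0,1]$ and $\rho\in(0,1]$, it can be used to return a threshold within $\rho$ of $\varepsilon_0$, together with the exact clustering for that threshold, in $T/\rho$ expected work.*

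*The first two values of $T$ use Fact 2.2. With [25] instead, they are $O(n^{2.043})$ and $O(m^{1.19})$. The third uses no fast matrix multiplication.*

*Proof.* Theorems 5.1–5.3 bound the work of an accurate run linearly in $\lambda$, and $T$ absorbs a factor of $O(\log^2n)$. Any run, accurate or not, takes $\tilde O(n^4)$ work. Inaccurate runs therefore contribute negligibly to the expectation if we make their probability at most $n^{-5}$.

Part 1 now follows from Theorem 4.4. For part 2, Markov's inequality gives $\lambda(\varepsilon)=O(\eta^{-1}\log^2n)$ outside a set of measure $\eta$. For part 3, draw $\varepsilon$ uniformly from $[\varepsilon_0-\rho,\varepsilon_0+\rho]\cap[0,1]$ and apply part 1. ∎

Theorem 5.2 gives a better dependence on $\eta$ than part 2 does. For example, the work is $O(n^{2.01})$ w.h.p. for all but an $n^{-0.07}$ fraction of the thresholds, because $2(0.07)^2<0.01$.

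### 5.5 High-dimensional DBSCAN

DBSCAN [13] with radius $r$ is the clustering of Section 3.1 on the complete graph of a point set, where $F$ contains the pairs at Euclidean distance at most $r$. For $n$ points in $n$ dimensions, computing all distances by matrix multiplication takes $n^{\omega+o(1)}$ work.

**Corollary 5.5.** *Let $\mathbf p_1,\dots,\mathbf p_n\in\mathbb Z^\ell$ and $R\in\mathbb N$, where $\ell$, $R$, and the coordinates are polynomially bounded in $n$. For $r$ uniform in $[0,R]$, the exact DBSCAN clustering can be computed w.h.p. in $(n^2+n\ell)\,n^{o(1)}$ expected work.*

*Proof.* Set $\sigma(u,v)=1-\min\{2,\|\mathbf p_u-\mathbf p_v\|/R\}$ and $\varepsilon=1-r/R$. The value $\|S\mathbf p_u-S\mathbf p_v\|^2$ is determined by the inner product and the norms of the two sketches. By the proof of Lemma 2.1, its median estimates $\|\mathbf p_u-\mathbf p_v\|^2$ with relative error at most $\delta/4$. This gives $\sigma(u,v)$ with error at most $\delta/2$.

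We can therefore run the algorithm of Section 5.2. Sketching takes $\tilde O(n\ell)$ work, and each exact product splits into $\lceil\ell/n\rceil$ products of inner dimension at most $n$. The expectation is bounded as in Theorem 5.4. ∎

## 6 Barriers to further improvement

Both reductions in this section use one construction, with unweighted cosine similarity and $\mu=2$.

Let $X$ and $Y$ be disjoint index sets, with a set $B_u\subseteq\{1,\dots,K\}$ for each $u\in X\cup Y$. Let $W\subseteq X\times Y$ be a nonempty set of pairs in which each index appears at most $K$ times. Define $t^*=\max_{(u,v)\in W}|B_u\cap B_v|$.

For integers $D$ and $0\le h\le D-2K-1$, we build a graph $G_h$. Its vertices are $X\cup Y$, the elements $1,\dots,K$, a set of $h$ shared vertices, and separate pools of $D$ padding vertices for $X$ and for $Y$. We join each $u\in X\cup Y$ to its partners in $W$, to the elements of $B_u$, and to all shared vertices. We then join $u$ to enough padding vertices from its own pool to make $|\overline N(u)|=D$, and we discard isolated vertices.

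A pair $(u,v)\in W$ has similarity $(|B_u\cap B_v|+h+2)/D$. Every other edge has the form $\{u,z\}$ with $\overline N(z)\subseteq\{z\}\cup X\cup Y$. The two closed neighborhoods then share $I\le K+2$ vertices, and $|\overline N(z)|\ge I$, so the similarity is at most $\sqrt{(K+2)/D}$. Hence, whenever $\varepsilon>\sqrt{(K+2)/D}$,
$$G_h\text{ has a cluster}\iff t^*+h+2\ge\varepsilon D.\tag{1}$$

**Theorem 6.1.** *Fix a rational $\varepsilon\in(0,1)$. Detecting a triangle in an $n$-vertex graph reduces, in $O(n^2)$ work, to exact SCAN at threshold $\varepsilon$ on a graph with $O(n)$ vertices.*

*Proof.* Let $X$ and $Y$ be copies of the vertex set, let $K=n$, let $B_u$ be the open neighborhood of $u$, and let $W$ contain the adjacent pairs. The graph has a triangle exactly when $t^*\ge1$. Take $D=Cn$ for a sufficiently large constant $C=C(\varepsilon)$, and take $h=\lceil\varepsilon D\rceil-3$. Then (1) applies, and its right side is equivalent to $t^*\ge1$. ∎

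If our bound in terms of $n$ held on all graphs at even one such threshold, it would give triangle detection in $n^{2+o(1)}$ work. The same extension of our third bound would detect triangles in $\tilde O(n^{5/2})$ work without fast matrix multiplication. By [24], that would give a truly subcubic combinatorial algorithm for Boolean matrix multiplication.

**Theorem 6.2.** *Suppose that, for some $\beta\in(0,1/2]$, exact SCAN can be solved w.h.p. on all graphs in $\tilde O(m\alpha^{1/2-\beta})$ expected work for uniform $\varepsilon\in[0,1]$. Then, with $N=|X\cup Y|$, we can estimate $t^*$ within $\lceil\sqrt K\rceil$ w.h.p. in $\tilde O(NK^{2-\beta})$ expected work.*

*Proof.* Let $D=100K$ and $q=\lceil\sqrt K\rceil$. Form the disjoint union of the graphs $G_h$ over all multiples $h$ of $q$ in $[0,51K]$. It has $O(NK^{3/2})$ edges. Every edge has an endpoint of degree less than $D$, so the arboricity is $O(K)$.

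Draw $\varepsilon$ uniformly from $[1/4,1/2]$, which increases the expected work by at most a factor of 4. Equation (1) applies to every copy. The copy with $h=0$ has no cluster, and the copy with the largest $h$ has one. If $h^*$ is the least value whose copy has a cluster, then
$$\varepsilon D-h^*-2\le t^*<\varepsilon D-h^*-2+q.\qquad∎$$

When $|W|=\Theta(NK)$, this would find the largest overlap to accuracy $\delta=K^{-1/2}$ with polynomially less than $\delta^{-2}$ work per pair. We know of no published method that does so when $K$ is an arbitrarily small power of $N$. Theorem 6.2 thus identifies an obstacle to improving $\sqrt\alpha$, although it is not a lower bound.

## 7 Related Work

Xu et al. [27] adapted DBSCAN [13] to graphs to obtain SCAN. The exact algorithms SCAN++ [20], pSCAN [7], and ppSCAN [9] skip similarities that are not needed for the output. For instance, pSCAN maintains upper and lower bounds on the number of similar neighbors and skips edges between cores that are already connected. Our active set develops this pruning idea. The earlier pruning rules do not come with a general bound better than $O(\alpha m)$.

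GS\*-Index [26] computes all similarities once and then answers queries for any parameters. The closest work to ours is that of Tseng et al. [22], who parallelize this index and propose matrix multiplication and sketching as alternative ways to build it. We use the two techniques together, and we compute a single clustering rather than an index. Ruan et al. [17] and Zhao et al. [28] maintain approximate clusterings under updates. Their outputs lie between the exact clusterings at two nearby thresholds, a guarantee that Gan and Tao [14] introduced for DBSCAN.

Increasing the precision only for close comparisons is an established technique, used in BayesLSH [18] and in the nearest neighbor algorithm of Bagaria et al. [5]. The latter pays, for each comparison, roughly the smaller of the dimension and the inverse squared gap. Averaging a bound of that form over $\varepsilon$ is another route to our $\tilde O(m\sqrt\alpha)$ bound. Our other two bounds need Lemmas 4.1 and 4.3, which concentrate the remaining comparisons on few vertices.

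Averaging over a perturbed parameter follows the approach of smoothed analysis [21], though we leave the graph unchanged. Resolving only the uncertain values that affect an output has also been studied for minimum spanning trees [12].

The bound $m^{2\omega/(\omega+1)+o(1)}$ for triangle counting comes from the degree-splitting method of Alon, Yuster, and Zwick [3], which Section 5.3 adapts. Alman and Vassilevska Williams [1] recently obtained faster per-edge triangle counts in tripartite graphs with one small part. We do not use their algorithm.

## 8 Conclusion

For every graph and most thresholds, the exact SCAN clustering can be computed w.h.p. in $n^{2+o(1)}$, $O(m^{1.17})$, or $\tilde O(m\sqrt\alpha)$ work and polylogarithmic span. These bounds rest on the fact that the clustering can change only a limited amount as $\varepsilon$ moves from 1 to 0. At a typical threshold, few vertices therefore need precise similarities.

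Several questions remain. First, our results are theoretical, and the fast matrix multiplication algorithms they use are not practical. It would be useful to test Algorithm 1 with ordinary dense matrix routines. Second, we do not know the best possible exponent in terms of $m$. Third, we would like to know how much work can be shared among queries with different parameters without building the full exact index.
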